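# The Price of the Gauge in Class-Incremental Learning: A Sharp Memory–Sample Law, Minimax Rates, and an In-Training Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax heads trained one task at a time miss the Bayes-optimal joint head by one affine offset per task, the gauge. For exactly Gaussian features, stored means and a covariance determine it. We find its cost when the features are Gaussian only up to an unknown factor, arbitrarily close to 1, and the joint head is still Bayes-optimal. In high dimension, with $n$ examples per class and $M$ bits of memory, the gap to joint training can be closed up to the sharp margin threshold $\sqrt\gamma=\sqrt{2\log n}+\sqrt{2\log M}$. Learners that keep only summary statistics therefore need the fourth power of the joint sample size. In fixed dimension $d$, the number of stored words needed for excess error $n^{-\alpha}$ is $O(d)$ for $\alpha<1/4$, then $(4\alpha)^{d/2+o(d)}$ up to $\alpha=1/2$, and $(1-\alpha)^{-d/2+o(d)}$ beyond. The threshold comes from a theorem valid for every feature geometry, which ties memory to a fractional covering number. All lower bounds allow arbitrary memories and arbitrary classifiers. The matching classifiers use a one-line convex penalty that anchors the gauge during training and is exact in the population without Gaussianity.

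## 1 Introduction

In class-incremental learning (CIL) on a frozen backbone, each task's softmax head sees only its own classes. Its logits are then determined up to a shared affine function, the gauge, and comparisons across tasks depend on how that freedom is resolved. Khademi Nori and Wang [2026a] showed that weight decay resolves it incorrectly. For Gaussian features with shared covariance, they removed the resulting bias with a post-hoc correction computed from class statistics. They left open whether the training loss itself can anchor the gauge.

The larger question is whether the gauge is really that cheap. Backbone features are at best approximately Gaussian. Joint training does not need Gaussianity, since affine log-odds suffice for it. Can a sequential learner with a small memory do as well?

We answer with a sharp threshold. Multiply all the Gaussian class densities by one unknown function with values in $[e^{-\eta},e^{\eta}]$, for any fixed $\eta>0$, and renormalize. Let $\gamma$ be the squared Mahalanobis distance between an old class and a new one. To first order, a learner can achieve $1+o(1)$ times the Bayes error exactly when

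$$\sqrt{\gamma}\;<\;\sqrt{2\log n}+\sqrt{2\log M}\tag{1}$$

(Theorem 4.1). Joint training needs about $e^{\gamma/8}$ examples. Any method that keeps only means, covariances or other statistics of size $n^{o(1)}$ needs about $e^{\gamma/2}$. This covers post-hoc de-centering, SLDA [Hayes and Kanan, 2020] and FeCAM [Goswami et al., 2023].

The same obstruction sets the minimax rate in fixed dimension. With $O(d)$ stored words, every exponent below $1/4$ is attainable. Every larger exponent needs exponentially many words, and we find the base of the exponential (Theorem 4.3).

Two further results support these. Theorem 3.2 treats arbitrary feature geometries. It shows that, for finding the scalar part of the gauge to constant accuracy, $M$ arbitrary bits are worth at most $Mn^{o(1)}$ well-chosen exemplars. Theorem 5.2 answers the in-training question affirmatively.

**Relation to limits on continual learning.** Khademi Nori and Kim [2024] and Knoblauch et al. [2020] give qualitative obstructions. Khademi Nori and Wang [2026b] bound the task confusion of prototype heads on Gaussian features. Memory lower bounds are known for specially built hypothesis classes [Chen et al., 2022], for finding linear separators [Daumé et al., 2012, Dagan et al., 2019], and for constrained regression updates [Xu, 2027]. Our bounds concern nearly Gaussian classes, allow any output classifier, and give the exact exchange rate between samples and memory.

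**Relation to normalizing constants and index coding.** The scalar part of the gauge is a log-ratio of normalizing constants, and the estimator in Theorem 3.2(a) is bridge sampling [Bennett, 1976, Meng and Wong, 1996]. The two ends of (1) have precedents. Chatterjee and Diaconis [2018] show that importance sampling needs about $e^{\mathrm{KL}}$ samples, which is $e^{\gamma/2}$ here. Micaletto [2026] gives overlap-based upper and lower bounds when all samples are kept. Neither constrains memory. Our lower bound extends the index problem [Kremer et al., 1999] to a receiver with extensive side information. As in index coding [Bar-Yossef et al., 2011], such information can make parities far more useful than stored examples. Ruling this out is the main technical step (Lemma 3.3).

**Paper roadmap.** Section 2 gives the model, Section 3 the general characterization, Section 4 the sharp limits, and Section 5 the anchor. The remaining proofs are in Sections A–G.

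## 2 Setup

We study one cross-task pair, an old class $0$ and a new class $1$, with equal priors. Section G passes to any fixed number of tasks and classes. Features are whitened, so the shared covariance is $I$.

**Assumption 2.1** (Near-Gaussian features)**.** For a fixed $\eta>0$, the class laws on $\mathbb R^d$ are

$$dP_r=\frac{h\,dG_r}{Z_r},\qquad G_r=\mathcal N(\mu_r,I),\qquad Z_r=\int h\,dG_r,\qquad |\log h|\le\eta.\tag{2}$$

The function $h$ and the means are unknown, with $\|\mu_r\|\le n$ and $\gamma:=\|\mu_1-\mu_0\|^2\ge1$.

The log-odds are affine:

$$t:=\log\frac{dP_1}{dP_0}=t_0+g,\qquad t_0:=\log\frac{dG_1}{dG_0},\qquad g:=\log\frac{Z_0}{Z_1}\in[-2\eta,2\eta].\tag{3}$$

We call $g$ the *gauge scalar*.

**Scope of the assumption.** Suppose each class density is within a bounded factor of $G_r$ and the log-odds are affine. A bounded affine function is constant, so the two factors are proportional, which is (2). The assumption thus says that the features are roughly Gaussian and the joint softmax head is well specified. The bound on the means serves only to count bits.

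**Definition 2.2** (Learner)**.** An $(n,M)$-learner receives $n$ independent examples from $P_0$ and retains $M\ge1$ bits. It then receives $n$ independent examples from $P_1$ and outputs a classifier $f:\mathbb R^d\to\{0,1\}$. Computation, shared randomness and the size of $f$ are unrestricted.

Write $\mathrm{err}(f)=\frac12P_0(f=1)+\frac12P_1(f=0)$. The Bayes error is $\mathrm{err}^\star$, and the excess error is $\mathcal E(f)=\mathrm{err}(f)-\mathrm{err}^\star$. Lemma A.1 gives $\mathrm{err}^\star\asymp e^{-\gamma/8}/\sqrt\gamma$.

**The geometric view.** The gauge can be measured only where both classes have been observed. The new sample extends $\sqrt{2\log n}$ toward the old class. A buffer of $M$ old examples extends $\sqrt{2\log M}$ toward the new class. Condition (1) says that the two meet. The difficulty is to prove that no other use of $M$ bits extends farther.

## 3 The Bridge Number and the Price of the Gauge

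This section drops Gaussianity. Let $G_0$ and $G_\theta$, for $\theta$ in a finite set $\Theta$, be known probability measures on a space $\mathcal X$. The class laws are given by (2) with $G_1=G_\theta$. The learner is told $\theta$ when the new class arrives and only has to estimate $g$. We write $\wedge$ for the minimum of two measures.

**Definition 3.1** (Bridge number)**.** With $\inf\emptyset=\infty$,

$$\tau_n:=\inf\Big\{\nu(\mathcal X):\ 0\le\nu\le nG_0,\ \ (\nu\wedge nG_\theta)(\mathcal X)\ge\tfrac1{10}\ \text{ for all }\theta\in\Theta\Big\}.\tag{4}$$

In words, $\tau_n$ is the least expected size of a subsample of the old class that overlaps the sample of every possible new class. It is a fractional covering number.

**Theorem 3.2** (Memory for every geometry)**.** *Fix $\eta>0$.*

*(a) Suppose $\tau_n<m$, and let $k\ge1$ be an integer. With $kn$ examples per class, a random buffer of expected size at most $e^{2\eta}km$ yields an estimate with $\Pr(|\hat g-g|>\delta)\le C_\eta/(k\delta^2)$ for all $\delta\in(0,1]$, $\theta$ and $h$.*

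*(b) For every $\varepsilon>0$ there are $\delta>0$ and $n_0$, depending only on $\varepsilon$ and $\eta$, with the following property. If $n\ge n_0$ and $\tau_n>Mn^\varepsilon$, then every $(n,M)$-learner has $\Pr(|\hat g-g|\ge\delta)\ge1/3$ for some $\theta$ and $h$.*

For (b), we hide one random sign in the region where the old class overlaps each of $Q$ candidate new classes. This alone does not work. The regions intersect, so the new sample may reveal every sign except the one that matters, and a single stored parity then reveals that one too. We therefore mask pairwise intersections with further signs, mask those on triple intersections, and continue until the intersections are too rare to be sampled. The next lemma shows that this defeats every encoding.

**Lemma 3.3** (Masked index lemma)**.** *Let $c_A$, for $A\subseteq[Q]$ with $1\le|A|\le J$, be independent uniform signs. Let $W$ be an $M$-bit randomized function of them, and let $q\in[Q]$ be uniform and independent. Put*

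$$Y=\big(c_A+c_{A\cup\{q\}}:\ q\notin A,\ 1\le|A|\le J-1\big).$$

*Every guess of $c_{\{q\}}$ from $(q,W,Y)$ is correct with probability at most $\frac12+J^{3/2}\sqrt{M/Q}$.*

The lemma is proved in Section B and the theorem in Section C.

## 4 Sharp Limits for Near-Gaussian Features

**Theorem 4.1** (Memory–sample law)**.** *Assume Assumption 2.1, with $d/\log n\to\infty$ and $d=n^{o(1)}$. Fix $\beta\in(0,1]$ and $a>0$, and let $M=\lceil n^\beta\rceil$. In each case below there is $c>0$ such that the conclusion holds for all large $n$.*

*(a) If $a<1+\sqrt\beta$, some $(n,M)$-learner outputs a linear classifier with $\mathbb E\,\mathcal E\le n^{-c}\,\mathrm{err}^\star$ on every instance with $\gamma\le2a^2\log n$.*

*(b) If $a>1+\sqrt\beta$, every $(n,M)$-learner has $\mathbb E\,\mathcal E\ge c\,\mathrm{err}^\star$ on some instance with $\gamma=2a^2\log n$. This holds even if $\mu_0$ and $\mu_1$ are revealed with the new class. For $a<2$, one can take $c\to\infty$ as $\eta\to\infty$.*

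In (b) the learner knows the optimal weight vector exactly. The entire cost lies in one threshold. Since $\mathrm{err}^\star=n^{-a^2/4+o(1)}$ at $\gamma=2a^2\log n$, the theorem can be restated as follows.

**Corollary 4.2** (Fourth-power law)**.** *In this regime, write $n=(1/\mathrm{err}^\star)^{p+o(1)}$. The ratio $\mathbb E\,\mathrm{err}/\mathrm{err}^\star$ can be driven to $1$ if $p>4/(1+\sqrt\beta)^2$, and cannot if $p<4/(1+\sqrt\beta)^2$. In particular, every $p>1$ suffices for joint training, while no $p<4$ suffices with $n^{o(1)}$ bits.*

We next fix $d$ and let $n$ grow. A *word* is $\log_2n$ bits. Let $K_d(\alpha)$ be the infimum of all $K$ for which learners retaining $K$ words achieve $\mathbb E\,\mathcal E=O(n^{-\alpha})$ uniformly under Assumption 2.1. Define

$$\Lambda(\alpha)=\begin{cases}4\alpha,&1/4\le\alpha\le1/2,\\ 1/(1-\alpha),&1/2\le\alpha<1.\end{cases}\tag{5}$$

**Theorem 4.3** (Minimax rates)**.** *Fix $\eta>0$.*

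*(a) For $\alpha<1/4$, $K_d(\alpha)\le4(d+1)$.*

*(b) For $1/4<\alpha<1$, $K_d(\alpha)$ is finite, and $K_d(\alpha)=\Lambda(\alpha)^{d/2+o(d)}$ as $d\to\infty$.*

*(c) For every $d\ge4$, $K_d(\alpha)\to\infty$ as $\alpha\to1$.*

Thus joint training attains every exponent below $1$. For polynomially many stored statistics of any kind (at least $4(d+1)$ words), the minimax exponent tends to $1/4$ as $d$ grows. Both theorems are proved in Sections E and F.

*Remark 4.4* (The exponent $1/4$). Khademi Nori and Wang [2026a, Theorem G.1] obtain an $n^{-1/4}$ upper bound for the estimation error of one regularized head. Theorem 4.3 concerns a different quantity. Its exponent is the ratio of the Bayes-error exponent $\gamma/8$ to the divergence $\gamma/2$, and it constrains all learners.

## 5 An In-Training Anchoring Fix

**Definition 5.1** (Anchor penalty)**.** Fix a window $U\subseteq\mathbb R^d$ and a point $z$, shared by all tasks. For an affine logit $\ell$ of class $r$, put

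$$\mathcal A_r(\ell):=\mathbb E_{x\sim P_r}\big[\mathbf 1_U(x)\,e^{-\ell(x)}\big]+\ell(z).\tag{6}$$

The *anchored loss* of a task is its within-task cross-entropy, with weight decay replaced by $\sum_r\mathcal A_r(\ell_r)$ over the task's classes.

The penalty is convex and uses only the current task's data. It is the dual of an information projection [Csiszár, 1975], familiar from entropy balancing [Hainmueller, 2012] and infinitely imbalanced logistic regression [Owen, 2007]. Here it serves to project every class onto the same distribution.

**Theorem 5.2** (Exact anchoring without Gaussianity)**.** *Let any number of equally likely classes satisfy $dP_r=e^{\ell_r^\star}dP$, where $P$ is an arbitrary probability measure and each $\ell_r^\star$ is affine. Let $z$ be interior to the convex hull of the support of $P|_U$. Then each task's anchored loss has the unique minimizer $\ell_r=\ell_r^\star+a^\star$, where the affine function $a^\star$ is the same for all classes and tasks. The concatenated head is Bayes-optimal.*

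*Proof.* Substituting $\ell=\ell_r^\star+a$ gives

$$\mathcal A_r(\ell)=\int_Ue^{-a}\,dP+a(z)+\ell_r^\star(z),$$

which depends on $r$ only through a constant. Write $a(x)=a_0+v^\top(x-z)$. Minimizing over $a_0$ leaves $\log\int_Ue^{-v^\top(x-z)}dP$ plus a constant.

By the choice of $z$, the continuous function $u\mapsto\int_U\min\{1,(u^\top(z-x))_+\}\,dP$ is positive on the unit sphere. So the exponential integral grows at least linearly in $\|v\|$. It is lower semicontinuous and finite at $0$, so a minimizer $a^\star$ exists. The minimizer is unique by strict convexity, since $P|_U$ lies in no hyperplane.

The logits $\ell_r^\star+a^\star$ give the true within-task posterior. They therefore minimize the cross-entropy as well. □

Statistical accuracy depends on how well both classes cover the window (Lemma D.1). Theorem 4.1(a) places one window between the buffer and the new sample. Theorem 4.3 stores anchored logits for a net of windows and selects one when the new class arrives.

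## Discussion

At the population level, the structural bias can be removed by changing one line of the loss. At finite sample size, the gauge has a cost that no loss or correction avoids. Exact Gaussianity hides this cost by letting the learner extrapolate to regions it has never observed. Anchors supply precision once a shared region is available, and the memory is spent on making sure that one is.

## Limitations

**Scope.** The results are asymptotic and worst-case over $h$. Theorem 4.3 is also worst-case over the margin. We make no empirical claim about particular backbones.

**Assumptions.** The upper bounds in Section 4 use the known covariance to place windows. Theorem 3.2 concerns the scalar part of the gauge, and its upper bound counts exemplars.

**Boundary.** The critical cases $a=1+\sqrt\beta$ and $\alpha=1/4$ remain open, as does the exact minimax rate when $d\gg\log n$.

## A Notation and standing conventions

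Put $L=\sqrt{2\log n}$ and $e_\gamma=e^{-\gamma/8}/\sqrt\gamma$. Constants $c,C$ may depend on the fixed parameters, including $\eta$. Information is measured in bits. In lower bounds we condition on the learner's shared randomness. We use the following facts.

**(F1)** If $|\log h|,|\log h'|\le\eta$ and $h=h'$ outside a set $S$, then the normalizations of $hG$ and $h'G$ are within total variation $e^{2\eta}G(S)$. Indeed, their distance is at most $\int|h-h'|\,dG/\int h\,dG$.

**(F2)** For a uniform unit vector $u\in\mathbb R^d$ and $s>0$, $\Pr(u^\top x\ge s)\le e^{-ds^2/(2\|x\|^2)}$ [Ball, 1997].

**(F3)** For fixed $\vartheta\in(0,\pi/2)$, a spherical cap of angular radius $\vartheta$ has normalized measure $\sigma_d(\vartheta)=(\sin\vartheta)^{d+o(d)}$. The sphere can be covered by $(\sin\vartheta)^{-d+o(d)}$ such caps [Wyner, 1967].

**(F4)** For $p\ge2$, the mean $\bar X$ of $k$ independent copies of $X$ satisfies $\mathbb E|\bar X-\mathbb EX|^p\le C_p\big[(\mathbb EX^2/k)^{p/2}+\mathbb E|X|^p/k^{p-1}\big]$ [Rosenthal, 1970].

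**(F5)** If $d=n^{o(1)}$, the mean $\hat\mu_r$ of $\lfloor n/2\rfloor$ examples satisfies $\|\hat\mu_r-\mu_r\|\le C$ with probability $1-O(n^{-2})$. This follows from $P_r\le e^{2\eta}G_r$, which bounds the bias by $e^{2\eta}$ and makes each coordinate sub-Gaussian. On this event for both classes, the nearest-mean rule has error at most $C\,\Phi(C-\sqrt\gamma/2)$, where $\Phi$ is the normal distribution function.

**Lemma A.1** (Risk and gauge)**.** *Under Assumption 2.1, $\mathrm{err}^\star\asymp e_\gamma$, and the following hold.*

*(a) If $|\hat t-t|\le\zeta\le1$ on a set $S$, then $\mathcal E(\mathbf 1\{\hat t>0\})\le C\zeta^2e_\gamma+P_0(S^c)+P_1(S^c)$.*

*(b) From $\mu_0,\mu_1$ and any classifier $f$, one can compute $\hat g$ with $\mathcal E(f)\ge c\,e_\gamma(\hat g-g)^2$.*

*Proof.* The Bayes error is within a constant factor of $\Phi(-\sqrt\gamma/2)\asymp e_\gamma$. Under $G_0$, the variable $t_0$ has density

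$$s\mapsto(2\pi)^{-1/2}\,e_\gamma\,e^{-s/2-s^2/(2\gamma)},\tag{7}$$

which is of order $e_\gamma$ on bounded intervals. Moreover,

$$\mathcal E(f)=\tfrac12\int|e^t-1|\,\mathbf 1\big\{f\ne\mathbf 1\{t>0\}\big\}\,dP_0.\tag{8}$$

In (a), a disagreement inside $S$ forces $|t|\le\zeta$, so (7) and (8) give the bound.

For (b), let $\hat g$ minimize over $|s|\le2\eta$ the continuous function

$$D(s)=\int_{|t_0|\le2\eta}|t_0+s|\,\mathbf 1\big\{f\ne\mathbf 1\{t_0+s>0\}\big\}\,dG_0 .$$

By (8), $\mathcal E(f)\ge cD(g)$. Wherever $t_0$ lies strictly between $-g$ and $-\hat g$, the classifier disagrees with one of the two threshold rules. By (7), $2D(g)\ge D(g)+D(\hat g)\ge c\,e_\gamma(\hat g-g)^2$. □

## B Proof of Lemma 3.3: the masked index lemma

Let $\mathcal L_j$ be the family of $j$-subsets of $[Q]$, and let $\mathcal S_j=\{A\in\mathcal L_j:q\in A\}$. Write $c_{<j}$ for the signs at levels below $j$, and $Y_j$ for the part of $Y$ with $|A|=j$.

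Let $E$ contain each index $A$ with probability $1/2$, independently of everything else. For $j<J$, define

$$\tilde Y_j=\big(2c_A\mathbf 1\{A\in E\}\big)_{A\in\mathcal L_j\setminus\mathcal S_j}.$$

Jointly with $(q,c,W)$, this has the law that $Y_j$ would have if its masks $c_{\mathcal S_{j+1}}$ were replaced by fresh signs.

### B.1 One level

We claim that for $1\le j\le J$,

$$I\big(W;c_{\mathcal S_j}\mid q,c_{<j},\tilde Y_{\ge j}\big)\le2jM/Q.\tag{9}$$

For a set $V$ of indices, put $\Psi(V)=I(W;c_V)\le M$. For $A\notin V$, the increment

$$\Psi(V\cup\{A\})-\Psi(V)=1-H(c_A\mid W,c_V)$$

is nondecreasing in $V$.

Now let $V$ consist of all indices below level $j$, together with the members of $E$ at levels $j$ and above. This set does not depend on $q$. The conditioning in (9) reveals only signs in $V\setminus\mathcal S_j$. By monotonicity of increments, the left side of (9) is at most

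$$\mathbb E\big[\Psi(V\cup\mathcal S_j)-\Psi(V\setminus\mathcal S_j)\big].$$

Add the members of $\mathcal L_j\setminus V$ to $V$ in a fixed order, and let $\Delta_A$ be the increment of $\Psi$ at $A$. Then $\sum_A\Delta_A\le M$. Monotonicity gives

$$\Psi(V\cup\mathcal S_j)-\Psi(V)\le\sum_{A\in\mathcal S_j\setminus V}\Delta_A,\qquad
\Psi(V)-\Psi(V\setminus\mathcal S_j)\le\sum_{A\in\mathcal S_j\cap V}I(W;c_A\mid c_{V\setminus\{A\}}).$$

For $A\in\mathcal L_j$, the event $A\in V$ is a fair coin independent of $V\setminus\{A\}$. So the second sum has the same expectation as $\sum_{A\in\mathcal S_j\setminus V}I(W;c_A\mid c_V)$, which is at most the first sum. Each $A\in\mathcal L_j$ belongs to $\mathcal S_j$ with probability $j/Q$, independently of $V$. This proves (9).

### B.2 Descending through the levels

Let $c'$ denote fresh signs, and set

$$X_j=(q,W,c_{<j},c_{\mathcal S_j},Y_{\ge j}),\qquad \tilde X_j=(q,W,c_{<j},c'_{\mathcal S_j},\tilde Y_{\ge j}).$$

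Given $(q,c_{<j},\tilde Y_{\ge j})$, the signs $c_{\mathcal S_j}$ are uniform. By (9) and Pinsker's inequality,

$$\mathrm{TV}\big((q,W,c_{<j},c_{\mathcal S_j},\tilde Y_{\ge j}),\ \tilde X_j\big)\le\sqrt{JM/Q}.\tag{10}$$

For $j=J$ there are no views, so (10) bounds $\mathrm{TV}(X_J,\tilde X_J)$.

For $j<J$, apply the same map to $X_{j+1}$ and $\tilde X_{j+1}$. The map forms the level-$j$ view from $c_{\mathcal L_j}$ and the fourth entry, and then discards the fourth entry and $c_{\mathcal L_j\setminus\mathcal S_j}$. It sends $X_{j+1}$ to $X_j$. It sends $\tilde X_{j+1}$, in law, to the first tuple in (10). Therefore

$$\mathrm{TV}(X_j,\tilde X_j)\le\mathrm{TV}(X_{j+1},\tilde X_{j+1})+\sqrt{JM/Q}.$$

It follows that $X_1=(q,W,c_{\{q\}},Y)$ is within $J^{3/2}\sqrt{M/Q}$ of a tuple in which the sign is uniform and independent of the rest. □

## C Proof of Theorem 3.2: the bridge number

### C.1 The upper bound

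Take $\nu$ feasible in (4) with mass below $m$. Keep each old example $x$ with probability $\frac{d\nu}{d(nG_0)}(x)$. The expected buffer size is $k\int h\,d\nu/Z_0\le e^{2\eta}km$.

Given $\theta$, put $b=\nu\wedge nG_\theta$ and

$$S_0=\sum_{x\text{ kept}}\frac{db}{d\nu}(x),\qquad S_1=\sum_{x\text{ new}}\frac{db}{d(nG_\theta)}(x).$$

Each $S_r$ is a sum of independent $[0,1]$-valued variables, so its variance is at most its mean. That mean is $k\int h\,db/Z_r\ge e^{-2\eta}k/10$. Chebyshev's inequality proves (a) for $\hat g=\log(S_1/S_0)$. □

### C.2 From spread-out overlaps to a hard instance

**Proposition C.1.** *Fix $\varepsilon,\eta>0$, and put $J=\lceil4/\varepsilon\rceil$ and $\delta=\eta2^{-J}$. Let $m\ge Mn^\varepsilon$. Suppose a prior $\pi$, not necessarily finitely supported, and sets $R_\theta$ satisfy*

$$\sup_x\pi\{\theta:x\in R_\theta\}\le1/m,\qquad \mathbb E_\pi\,n(G_0\wedge G_\theta)(R_\theta^c)\le v.\tag{11}$$

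*Then there are a random instance $(\theta,h)$ with $\theta\sim\pi$ and a uniform sign $\chi$ such that:*

1. *$g=-\delta\chi+o(1)$ in probability.*
2. *$h=e^{\delta\chi}$ on $R_\theta\setminus\Xi$, where, given $\theta$, the random set $\Xi$ contains each point with probability $o(1)$.*
3. *An $(n,M)$-learner that is told $\theta$ with the new class guesses $\chi$ with probability at most $\frac12+e^{2\eta}v+o(1)$.*

*The $o(1)$ terms depend only on $n,\varepsilon,\eta$.*

*Proof.* **Construction.** Let $Q=\lceil Mn^{\varepsilon/2}\rceil$, so that $Q/m\le2n^{-\varepsilon/2}$. Draw $\theta_1,\dots,\theta_Q$ independently from $\pi$. Independently draw $q$ and the signs $c_A$ as in Lemma 3.3. Set $\theta=\theta_q$ and $\chi=c_{\{q\}}$.

Split $R_\theta^c$ into the part $O$ where $dG_\theta\le dG_0$ and the remainder $N$. By (11),

$$n\,\mathbb E\big[G_\theta(O)+G_0(N)\big]\le v.\tag{12}$$

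Let $S(x)=\{i:x\in R_{\theta_i}\}$ and $S'(x)=S(x)\setminus\{q\}$. Put $F(S)=\sum_{\emptyset\ne A\subseteq S}c_A$ if $|S|\le J$, and $F(S)=0$ otherwise. Define

$$\log h(x)=\begin{cases}\delta F(S(x)\cup\{q\}),&x\in N,\\ \delta F(S(x)),&x\notin N.\end{cases}$$

Then $|\log h|\le\eta$. For every $x$, a union bound and (11) give

$$\Pr\big(S(x)\ne\emptyset\big)\le Q/m,\qquad\Pr\big(|S'(x)|\ge j\mid q,\theta\big)\le(Q/m)^j.\tag{13}$$

**The gauge.** Claim 2 holds with $\Xi=\{S'\ne\emptyset\}$. We have $h=1$ outside $N\cup\{S\ne\emptyset\}$, and $h=e^{\delta\chi}$ outside $O\cup\Xi$. In all our applications $v\le1$, which we assume. By (12) and (13), the first exceptional set has expected $G_0$-measure $o(1)$, and the second has expected $G_\theta$-measure $o(1)$. Hence $Z_0\to1$ and $Z_1e^{-\delta\chi}\to1$ in probability. This is Claim 1.

**The old sample.** Replace $P_0$ by the normalization of $e^{\delta F(S(x))}G_0$, which does not depend on $q$. By (F1), the law of the sample changes by at most $e^{2\eta}nG_0(N)$.

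**The new sample.** If $x\notin O$ and $|S'(x)|<J$, then

$$\log h(x)=\delta\chi+\delta\sum_{\emptyset\ne A\subseteq S'(x)}\big(c_A+c_{A\cup\{q\}}\big).$$

Define $\log h'$ by the right side whenever $|S'(x)|<J$, and as $\delta\chi$ elsewhere. Then $|\log h'|\le\eta$. Replace $P_1$ by the normalization of $h'G_\theta$. The factor $e^{\delta\chi}$ cancels, so this law depends on the signs only through $Y$. By (F1) and (13), the expected change in the law of the sample is at most

$$e^{2\eta}n\big[\mathbb EG_\theta(O)+(Q/m)^J\big],\qquad\text{where } n(Q/m)^J\le2^J/n.$$

By (12), the two replacements together cost at most $e^{2\eta}v+o(1)$. After them, condition on $\theta_1,\dots,\theta_Q$. The retained bits are a randomized function $W$ of the signs, and the guess is a randomized function of $(q,W,Y)$. Lemma 3.3 bounds its advantage by $J^{3/2}n^{-\varepsilon/4}$. □

### C.3 Duality

Let $m=Mn^\varepsilon<\tau_n$. We produce (11) with $v=1/10$.

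Let $\mathcal V=\{\nu:0\le\nu\le nG_0,\ \nu(\mathcal X)\le m\}$ and $o_\theta(\nu)=(\nu\wedge nG_\theta)(\mathcal X)$. Each $o_\theta$ is concave. So the set of vectors dominated by some $(o_\theta(\nu))_{\theta}$ with $\nu\in\mathcal V$ is convex. It misses $(1/10,\infty)^\Theta$, because $\tau_n>m$. A separating hyperplane gives a prior $\pi$ with

$$\mathbb E_\pi o_\theta(\nu)\le1/10\qquad\text{for all }\nu\in\mathcal V.\tag{14}$$

Let $\varrho_0,\varrho_\theta$ be the densities of $nG_0,nG_\theta$ with respect to a common measure. Let $u(x)$ be the least $u\ge0$ with $\pi\{\varrho_\theta(x)>u\}\le1/m$. Then $\pi\{\varrho_\theta(x)\ge u(x)\}\ge1/m$. Consequently the measure $\nu$ with density $\min(u,\varrho_0)$ satisfies

$$\bar v:=\mathbb E_\pi o_\theta(\nu)\ge\nu(\mathcal X)/m.$$

If $\bar v>1$, then $\nu/\bar v\in\mathcal V$ has average overlap at least $1$, contradicting (14). So $\nu\in\mathcal V$, and $\bar v\le1/10$.

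Take $R_\theta=\{\varrho_\theta>u\}$. The first part of (11) holds by the choice of $u$. Outside $R_\theta$ we have $\min(u,\varrho_0,\varrho_\theta)=\min(\varrho_0,\varrho_\theta)$, which gives the second part.

We may assume $\eta\le1/10$, since decreasing $\eta$ shrinks the family. By Proposition C.1, the guess $-\operatorname{sign}\hat g$ is wrong with probability at least $\frac12-\frac{e^{0.2}}{10}-o(1)>0.37-o(1)$. By Claim 1, $|\hat g-g|\ge\delta/2$ with probability at least $1/3$ for large $n$. Some fixed instance attains this average. This proves (b), with $\delta/2$ as the accuracy. □

## D Finite-sample accuracy of the anchor

Put $y=x-z$ and $\bar y=(1,y)$, and identify affine functions with their coefficients in $\bar y$. Assume $d=n^{o(1)}$ and $\|z-\mu_r\|\le2L$. We use two kinds of window.

- The ball $U=\{\|y\|\le1\}$, when $d$ is fixed.
- The slab $U=\{|u^\top y|\le1\}$, where $u$ is a unit vector and the component of $z-\mu_r$ orthogonal to $u$ has norm $O(1)$.

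Let $\ell_r$ minimize (6). The proof of Theorem 5.2 gives $\ell_1-\ell_0=t$. Let $\hat\ell_r$ minimize the empirical version of (6) on $k\le n$ examples, and set it to $0$ if there is no unique minimizer.

**Lemma D.1.** *Fix $\varepsilon>0$ and suppose $s:=k\,e^{-\|z-\mu_r\|^2/2}\ge n^\varepsilon$. With probability $1-O(n^{-2})$,*

$$\|\hat\ell_r-\ell_r\|\le n^{\varepsilon/4}s^{-1/2}.$$

*For slabs, this remains true if each example is first moved by at most $n^{-5}$.*

*Proof.* **The population minimizer.** Let $\Gamma$ be $\mathcal N(z,I)$ conditioned on $U$, an event of probability at least $c$. This law is symmetric about $z$ and has covariance at least $cI$. So $T(v)=\int e^{-v^\top y}h\,d\Gamma$ satisfies

$$T(v)\ge e^{-\eta}\,\mathbb E_\Gamma\cosh(v^\top y)\ge e^{-\eta}(1+c\|v\|^2),\qquad T(0)\le e^\eta.$$

Its minimizer $v$ is therefore bounded, and $d\Pi=e^{-v^\top y}h\,d\Gamma/T(v)$ is a probability measure with mean $z$. The same symmetry gives $\mathbb E_\Pi(w^\top y)^2\ge c\|w\|^2$ for all $w$. Hence $H:=\mathbb E_\Pi\bar y\bar y^\top\succeq cI$.

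The function $h$ cancels in $\omega=d\Pi/dP_r$, leaving

$$\omega=C_r\mathbf 1_U\exp\big(\tfrac12\|z-\mu_r\|^2+(z-\mu_r-v)^\top y\big),\qquad C_r=O(1).$$

The identity $\mathbb E_{P_r}[\omega\bar y]=(1,0)$ is the first-order condition for (6). Thus $\omega=\mathbf 1_Ue^{-\ell_r}$.

**Concentration.** On $U$ we have $(z-\mu_r-v)^\top y\le O(L)+\xi^\top y$ for a fixed vector $\xi$ of bounded norm. Also $\Pi\le Ce^{-v^\top y}\mathcal N(z,I)$. Gaussian moments then give, for each fixed $p\ge2$,

$$\mathbb E_{P_r}\big(\omega\|\bar y\|^2\big)^p=\mathbb E_\Pi\big[\omega^{p-1}\|\bar y\|^{2p}\big]\le n^{o(1)}(k/s)^{p-1}.$$

Let $\hat H=\frac1k\sum_i\omega(x_i)\bar y_i\bar y_i^\top$. By (F4), each entry of $\hat H-H$ has $p$-th absolute moment at most $n^{o(1)}s^{-p/2}$. Take $p$ large and apply a union bound. With probability $1-O(n^{-2})$,

$$\|\hat H-H\|\le n^{\varepsilon/8}s^{-1/2},\qquad\max_i\|\bar y_i\|\le B:=\sqrt d+\log n.\tag{15}$$

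Moving the examples by $n^{-5}$ changes no slab membership, except with probability $O(n^{-4})$. The slope of $\ell_r$ is $O(L)$, so the move changes $\hat H$ by $n^{-5+o(1)}$. Thus (15) persists up to a factor of $2$.

**Convexity.** The gradient of the empirical loss at $\ell_r$ is the first column of $H-\hat H$. Within distance $1/(2B)$ of $\ell_r$, the Hessian is at least $\hat H/e\succeq cI$. The gradient is $o(1/B)$, so the minimizer is unique and lies within $Cn^{\varepsilon/8}s^{-1/2}$ of $\ell_r$. □

Suppose the lemma applies to both classes, with effective sizes at least $s$. Lemma A.1(a), applied on $\{\|\bar y\|\le B\}$ to $\hat t=\hat\ell_1-\hat\ell_0$, gives

$$\mathbb E\,\mathcal E\le n^{\varepsilon/2+o(1)}\,e_\gamma/s+O(n^{-2}).\tag{16}$$

Rounding the coefficients to multiples of $1/n$ does not affect this bound.

## E Proof of Theorem 4.1: the memory–sample law

### E.1 Below the threshold

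Use half of each sample to compute $\hat\mu_r$. Store $\hat\mu_0$ and $k=n^{\beta-o(1)}$ of the other old examples, each to accuracy $n^{-5}$. Except with negligible probability, each vector costs $O(d\log n)$ bits, so this fits in $M$ bits.

When the new class arrives, use the slab normal to $\hat\mu_1-\hat\mu_0$ and centered at

$$z=\hat\mu_0+\frac{\sqrt\beta}{1+\sqrt\beta}\,(\hat\mu_1-\hat\mu_0).$$

Fit $\hat\ell_0$ on the buffer and $\hat\ell_1$ on the unused new examples. These data are independent of the window.

Put $\rho=a/(1+\sqrt\beta)<1$. By (F5), with probability $1-O(n^{-2})$ the slab satisfies the hypotheses of Section D, and

$$\|z-\mu_0\|\le\rho\sqrt\beta\,L+O(1),\qquad\|z-\mu_1\|\le\rho L+O(1).$$

Both effective sizes are then at least $n^{\beta(1-\rho^2)-o(1)}$. Apply (16) with $\varepsilon=\beta(1-\rho^2)/2$. Since $a<2$, we have $e_\gamma\ge1/n$ for large $n$, which absorbs the term $O(n^{-2})$. □

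### E.2 Above the threshold

Take $\mu_0=0$ and $\mu_1=aLu$, with $u$ uniform on the sphere. Choose $b\in(\sqrt\beta,a-1)$, and then $\rho,\varepsilon>0$ with $b^2/(1+\rho)\ge\beta+2\varepsilon$. Set

$$R_u=\{x:\ u^\top x\ge bL,\ \|x\|^2\le(1+\rho)d\}.$$

By (F2), each $x$ lies in $R_u$ with probability at most $n^{-\beta-2\varepsilon}$. Since $d\gg\log n$ and $a-b>1$,

$$G_1(R_u^c)\le n^{-(a-b)^2}+e^{-cd}=o(1/n).$$

Proposition C.1 therefore applies with $v=o(1)$. Every estimate of $g$ errs by at least $\delta/2$ with probability at least $\frac12-o(1)$. Lemma A.1(b) gives $\mathbb E\,\mathcal E\ge c\,\mathrm{err}^\star$ on some instance.

**Large $\eta$.** Let $a<2$, so that $e_\gamma\gg1/n$, and take $\eta$ large enough that $\delta\ge3$. In this paragraph $c_0,C_0$ denote absolute constants.

By Claim 2, the set $X=R_u^c\cup\Xi$ has $(G_0\wedge G_1)(X)=o(e_\gamma)$ in probability. Outside $X$, $dP_0=\lambda\,dG_0$ with $\lambda=e^{\delta\chi}/Z_0$. Integrating $\min(1,e^t)$ against (7) gives

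$$\mathrm{err}^\star\le C_0\lambda e^{g/2}e_\gamma+o(e_\gamma).$$

With probability $1-o(1)$, the Bayes label on the slab $\{|t_0|\le1\}$ equals $\mathbf 1\{\chi=-1\}$, and $|e^t-1|\ge c_0\max(1,e^g)$ there. The $G_0$-majority value of $f$ on this slab is a guess of $\chi$, so it is wrong with probability at least $\frac12-o(1)$. In that case (8) gives

$$\mathcal E\ge c_0\lambda\max(1,e^g)\,e_\gamma-o(e_\gamma).$$

Hence $\mathbb E[\mathcal E/\mathrm{err}^\star]\ge c_0e^{\delta/2}$ for large $n$. This tends to infinity with $\eta$. □

## F Proof of Theorem 4.3: the minimax rates

For $\alpha\in[1/4,1)$, put $\psi(\alpha)=1/(2\sqrt\alpha)$ and $\vartheta(\alpha)=\arcsin\Lambda(\alpha)^{-1/2}$.

**Lemma F.1** (Lens)**.** *Let $\alpha>1/4$, and let $u,w$ be unit vectors. The ray through $w$ meets $\{\|x\|\le\psi,\ \|x-u\|\le\psi\}$ if and only if the angle between $u$ and $w$ is at most $\vartheta$.*

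*Proof.* The point $rw$ lies in the lens exactly when $0<r\le\psi$ and $u^\top w\ge(r^2+1-\psi^2)/(2r)$. The right side is smallest at $r=\min(\psi,\sqrt{1-\psi^2})$. Its value there is $\sqrt\alpha$ for $\alpha\ge1/2$ and $\sqrt{1-1/(4\alpha)}$ otherwise. Both equal $\cos\vartheta$. □

### F.1 Upper bounds

Take $\alpha'=1/4$ for part (a), and any $\alpha'\in(\alpha,1)$ for part (b). Let $\psi=\psi(\alpha')$ and $\varepsilon=(\alpha'-\alpha)/5$.

**Old class.** Compute $\hat\mu_0$ from half the sample and round it to the integer grid. For (a), use one unit-ball window centered at $\hat\mu_0$. For (b), use unit balls centered at $\hat\mu_0+i\varepsilon Lw$. Here $i$ ranges over the integers in $[0,1/\varepsilon]$, and $w$ over the centers of a covering by caps of radius $\vartheta(\alpha')$.

Fit $\hat\ell_0$ for every window on the other half of the sample. Store $\hat\mu_0$, clipped to $[-2n,2n]^d$. Store the coefficients, clipped to $[-n,n]$ and rounded to multiples of $1/n$. The relevant population coefficients are $O(\log n)$, so clipping is harmless. The cost is at most $4(d+1)$ words in (a). By (F3), it is $\Lambda(\alpha')^{d/2+o(d)}$ words in (b).

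**New class.** Compute $\hat\mu_1$ from half the sample. Select the center $z$ that minimizes $\max_r\|z-\hat\mu_r\|$. If this minimum is at most $(1-\varepsilon)L$, fit $\hat\ell_1$ in that window on the other half and use $\hat\ell_1-\hat\ell_0$. Otherwise use the nearest-mean rule.

**Analysis.** Work on the event of (F5), and put $\lambda=\min(1,\psi\sqrt\gamma/L)$. Then $e^{-\gamma/8}\le n^{-\alpha'\lambda^2}$. If $\lambda<1$, some center is within $(\lambda+\varepsilon)L+O(1)$ of both means. This is immediate in (a) and follows from Lemma F.1 in (b).

If the anchor is used, then

$$\max_r\|z-\mu_r\|\le\min(1-\varepsilon,\lambda+\varepsilon)L+O(1).$$

Both effective sizes are therefore at least $n^\varepsilon$, and also at least $n^{1-\lambda^2-3\varepsilon-o(1)}$. By (16), the expected excess error has exponent at least

$$\alpha'\lambda^2+1-\lambda^2-4\varepsilon\ \ge\ \alpha'-4\varepsilon\ >\ \alpha.$$

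If the nearest-mean rule is used, then $\lambda\ge1-2\varepsilon-o(1)$. By (F5), the error is at most $n^{-\alpha'+4\varepsilon+o(1)}=O(n^{-\alpha})$.

This proves (a). Letting $\alpha'\downarrow\alpha$ proves the upper bound in (b). □

### F.2 Lower bounds

Fix $\alpha'\in(1/4,\alpha)$, and put $\kappa_0=(2\sqrt{\alpha'}-1)^2$. Choose $\varepsilon>0$ and $\kappa\in(0,\kappa_0)$, independent of $d$, with

$$\alpha'(1+\varepsilon)^2+2\kappa<\alpha,\qquad\vartheta(\alpha')+\varepsilon<\pi/2.$$

We show that

$$K_d(\alpha)\ge\frac{\kappa}{2\sigma},\qquad\sigma:=\sigma_d\big(\vartheta(\alpha')+\varepsilon\big).\tag{17}$$

**Construction.** Let $\rho=(1+\varepsilon)L$ and $\Delta=2\sqrt{\alpha'}\rho$. Take $\mu_0=0$ and $\mu_1=\Delta u$, with $u$ uniform. Let $B_r$ be the ball of radius $\rho$ about $\mu_r$. Since $d$ is fixed, $P_r(B_r^c)=o(1/n)$.

Partition the sphere into $N_0=N_0(d,\varepsilon)$ cells of angular diameter at most $\varepsilon$. They cut the annulus $\{\Delta-\rho\le\|x\|\le\rho\}$, which contains $B_0\cap B_1$, into sectors. Draw $\xi_1,\dots,\xi_{N_0},\xi_*$ independently and uniformly from $[-\eta,\eta]$. Set $\log h=\xi_j$ on sector $j$, $\log h=\xi_*$ on $B_1\setminus B_0$, and $\log h=0$ elsewhere.

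On the open balls of radius $\Delta-\rho$ about $\mu_0$ and $\mu_1$, the function $h$ equals $1$ and $e^{\xi_*}$ respectively. Gaussian tails therefore give

$$g=-\xi_*+O(n^{-\kappa_0}).\tag{18}$$

Let $\mathcal J_u$ be the set of sectors that meet $B_1$. By Lemma F.1, $\Pr_u(j\in\mathcal J_u)\le\sigma$ for every $j$.

**Information.** At a total variation cost of $o(1)$, condition each sample to lie in its ball. The retained bits $W$ then depend only on $(\xi_j)_{j\le N_0}$ and independent randomness. The law of the new sample depends only on $u$ and $D=(\xi_j-\xi_*)_{j\in\mathcal J_u}$.

Fix $u$, and write $\mathsf H$ for differential entropy. Since $\xi_*$ is independent of $(W,\xi_1,\dots,\xi_{N_0})$,

$$I(\xi_*;W,D)=\mathsf H(D\mid W)-\mathsf H(\xi_{\mathcal J_u}\mid W)\le|\mathcal J_u|+I(W;\xi_{\mathcal J_u}).$$

The inequality holds because each coordinate of $D$ lies in an interval of length $4\eta$, while each $\xi_j$ is uniform on one of length $2\eta$. Independence also gives

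$$I(W;\xi_{\mathcal J_u})\le\sum_{j\in\mathcal J_u}I(W;\xi_j\mid\xi_1,\dots,\xi_{j-1}).$$

Averaging over $u$ yields $I(\xi_*;u,W,D)\le N_0+\sigma M$.

**Conclusion.** Suppose $M\le\frac{\kappa}{2\sigma}\log_2n$. An estimate independent of $\xi_*$ falls within $2n^{-\kappa}$ of it with probability at most $2n^{-\kappa}/\eta$. By Fano's inequality, an estimate based on $(u,W,D)$ does so with probability at most

$$\frac{N_0+\sigma M+1}{\log_2(\eta n^\kappa/2)}\le\frac12+o(1).$$

By (18), every $\hat g$ errs by at least $n^{-\kappa}$ with probability at least $1/3$. Lemma A.1(b) gives

$$\mathbb E\,\mathcal E\ge c\,n^{-2\kappa}e_\gamma=n^{-2\kappa-\alpha'(1+\varepsilon)^2-o(1)},$$

which is not $O(n^{-\alpha})$. This proves (17).

For (b), apply (F3), and then let $\alpha'\uparrow\alpha$ and $\varepsilon\downarrow0$. For (c), put $x=1-\alpha$ and take $\alpha'=1-2x$ and $\varepsilon=\kappa=x/8$. For small $x$ these choices are admissible, and $\sigma=O(x^{(d-1)/2})$. So (17) gives $K_d(\alpha)\ge c\,x^{(3-d)/2}$, which diverges for $d\ge4$. □

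## G Any fixed number of tasks and classes

Let there be $N$ equally likely classes of the form (2), with densities $p_r$, split into at least two tasks.

**Upper bounds.** Keep the summary above for every class. When a class arrives, fit and store its discriminator against each earlier class, at $O(d)$ words per pair. To classify $x$, scan the classes in order, replacing the current winner whenever it loses a comparison.

Consider the gap between the largest density seen so far and the winner's density. A correct comparison does not increase it. A wrong comparison of $k$ and $l$ increases it by at most $|p_k(x)-p_l(x)|$. Integrating, the $N$-class excess error is at most $2/N$ times the sum of the pairwise excess errors.

**Lower bounds.** Put the two hard classes in different tasks. Place the other means at $(jn/N)e_1$ for $1\le j\le N-2$, and reset $h=1$ outside the ball of radius $\sqrt n$ about the origin. Up to total variation $e^{-\Omega(n)}$, the hard pair is unchanged and the other classes are known Gaussians, which a two-class learner can simulate. Replacing every extra predicted label by $0$ gives a two-class rule. Its excess error is at most $N/2$ times the $N$-class excess error, plus $e^{-\Omega(n)}$. The lower bounds of Theorems 4.1 and 4.3 therefore carry over. □
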